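\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Consistency of Projected WFR Equilibria]{A Short Proof of Consistency for Projected Wasserstein-Fisher-Rao Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\~nales and Jaramillo proved a conditional consistency theorem for estimators of a Hawkes background intensity defined as equilibria of a projected Wasserstein-Fisher-Rao flow. We give a short proof of their theorem, with the same hypotheses and conclusion. Each incorrect density is excluded by one explicit test function, a smoothed and truncated sign of its error. A martingale variance bound and a finite covering then give consistency. The argument needs no limiting operator, ergodic theorem, prehistory estimate, elliptic regularity or compact Sobolev embedding. It applies to any nonnegative predictable excitation under a first-moment bound on the events.

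\medskip
\noindent\textsc{Keywords:} Hawkes processes, background intensity, consistency, martingale estimating equations, Kato's inequality.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the recovery of the background density $\rho_\star$ of a space-time Hawkes process from a long record of its events. Ba\~nales and Jaramillo \cite{BJ} associate with each candidate density $\rho$ a random distribution $\mathcal A_T(\rho)$, the generalized Wasserstein-Fisher-Rao (WFR) gradient of the log-likelihood at horizon $T$. Their estimators are the points of a statistical manifold at which this distribution annihilates the tangent space. Their main result \cite[Theorem~5.3]{BJ} states that such estimators are consistent when the tangent spaces become rich enough. Our aim is to prove that result by elementary means.

\subsection{Existing approaches to consistency}

The proof in \cite{BJ}, the only earlier one known to us, passes through a deterministic limit $\mathcal A$ of $\mathcal A_T$. To obtain the limit, its authors show that the stationary process is mixing, prove a compact embedding for the test functions, apply a uniform ergodic theorem, and estimate the influence of the events before time zero. To show that $\mathcal A$ vanishes only at $\rho_\star$, they prove local regularity for a distributional elliptic equation and then apply an inequality of Kato type with a cutoff. These steps occupy Appendices A--C of \cite{BJ}.

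\medskip
\noindent Ergodic arguments have a long history in likelihood theory for point processes; see Ogata \cite{Ogata}. So do martingale arguments, which van de Geer \cite{vdG} used for non-parametric maximum likelihood. Davis and Kresin \cite{DK} recently studied finite-dimensional estimating equations for Hawkes processes through the standard splitting into a martingale and a drift, which we also use. For a general estimating equation they assume that the stationary drift identifies the parameter. Here the task is to prove a lower bound for the drift.

\subsection{Test-function approach}

The drift of $\mathcal A_T(\rho)$ involves the product of the error $h=\rho_\star-\rho$, which is deterministic and of class $C^2$, and a weight in $[0,1]$, which is random and possibly irregular. We build a test function from $h$ alone that makes the integrand of the drift nonnegative, up to a small error in $L^1$. The same test function then works for every weight. Hence the weight does not have to converge or to be differentiable, and the steps listed above become unnecessary.

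\medskip
\noindent Smoothing a sign function and discarding a second-order term of known sign is the device of Kato \cite{Kato}, familiar also from the $L^1$ theory of Brezis and Strauss \cite{BS}. In \cite[Appendix~B]{BJ} it is applied to the limiting score, together with a dilated cutoff that we borrow. The change made here is to apply it to $h$, at a finite horizon. The final covering argument is that of Wald \cite{Wald}.

\medskip
\noindent Section~\ref{sec:model} fixes the setting. Section~\ref{sec:consistency} derives the theorem from two propositions, and Section~\ref{sec:discussion} comments on its scope. The propositions are proved in the two appendices. No result of \cite{BJ} is used.

\section{Model and generalized gradient}\label{sec:model}

\noindent We recall the setting of \cite{BJ}, whose assumptions remain in force throughout, and record the bounds that follow directly from it. Write $\mathcal Z=\mathbb R^d$ and $Q_T=(0,T]\times\mathcal Z$. All horizons satisfy $T\geq1$.

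\subsection{The Hawkes-ETAS model}

The observed events $(t_q,x_q)$ occur at distinct positive times, with no events before time zero. Each carries a mark $u_q$, drawn independently of the past from a fixed law. Their counting measure $\eta$ has predictable compensator $\lambda_\star(t,x)\,dt\,dx$, where
\[
\lambda_\star(t,x)=\rho_\star(x)+B_t(x),\qquad
B_t(x)=\sum_{q:\,t_q<t}\kappa(u_q)\,g(t-t_q)\,f(x-x_q;u_q).
\]
Here $g$ and $f(\cdot\,;u)$ are probability densities on $(0,\infty)$ and $\mathcal Z$, and $\kappa\geq0$ satisfies $\mathbb E[\kappa(u_1)]<1$. The specific ETAS formulas for $\kappa$, $g$ and the mark law play no role below.

\medskip
\noindent We use two textbook facts. The first is the cluster representation \cite{HO}, \cite[Sections~6.3--6.4]{DVJ}. Let immigrants form a Poisson process on $\mathbb R\times\mathcal Z$ with intensity $\rho_\star(x)\,dt\,dx$. Give every event an independent mark, and let an event at $(s,y)$ with mark $u$ independently produce a Poisson process of children with intensity $\kappa(u)g(t-s)f(x-y;u)$, $t>s$. The resulting counting measure $\eta^\circ$ is stationary in time; it is the stationary version considered in \cite{BJ}. The families founded at positive times together have the law of the observed process, so we may assume $\eta\leq\eta^\circ$.

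\medskip
\noindent The second fact is the pair of compensator identities \cite[Theorems~II.1.8 and~II.1.33]{JS}
\begin{align}
\mathbb E\int_{Q_T}H\,d\eta&=\mathbb E\int_{Q_T}H\lambda_\star\,dt\,dx,\label{eq:mean}\\
\mathbb E\bigg[\Big(\int_{Q_T}H\,(d\eta-\lambda_\star\,dt\,dx)\Big)^2\bigg]&=\mathbb E\int_{Q_T}H^2\lambda_\star\,dt\,dx.\label{eq:isometry}
\end{align}
Identity \eqref{eq:mean} holds for nonnegative predictable $H$, and \eqref{eq:isometry} holds for bounded predictable $H$ when $\mathbb E[\eta(Q_T)]<\infty$.

\subsection{Candidate densities and integrability}

Fix $\beta>d/2+2$ and $M>0$. By Sobolev embedding, every $\phi\in H^\beta(\mathcal Z)$ is of class $C^2$, and $|\phi|$, $|\nabla\phi|$ and $|\Delta\phi|$ are bounded by $C_\beta\|\phi\|_{H^\beta}$. The candidate class $\mathcal K$ is a set of everywhere positive functions satisfying $\|\rho\|_{H^\beta}+\|\rho\|_{W^{1,1}}\leq M$. It contains $\rho_\star$ and is compact for the metric
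\[
d_{\mathcal K}(\rho,\gamma)=\|\rho-\gamma\|_{H^\beta}+\|\rho-\gamma\|_{L^1}.
\]
The integrability assumption is
\[
\mathbb E[Z]<\infty,\qquad Z:=\sup_{\rho\in\mathcal K}\int_{Q_1}(1+|\nabla\log\rho|)\,d\eta^\circ.
\]
For the observed process, put
\[
S_T:=\sup_{\rho\in\mathcal K}\frac1T\int_{Q_T}(1+|\nabla\log\rho|)\,d\eta,\qquad
\overline B_T:=\frac1T\int_{Q_T}B_t(x)\,dt\,dx.
\]
The suprema are measurable because $\mathcal K$ is separable and the integrals are almost surely finite sums, continuous in $\rho$. Covering $(0,T]$ by $\lceil T\rceil\leq2T$ unit intervals and using $\eta\leq\eta^\circ$, we get
\begin{equation}\label{eq:moment}
\sup_{T\geq1}\mathbb E[S_T]\leq\Lambda<\infty
\end{equation}
with $\Lambda=2\mathbb E[Z]$. The stationary process is not needed again.

\medskip
\noindent For $\rho\in\mathcal K$, take $H=1+|\nabla\log\rho|$ in \eqref{eq:mean}. Both summands of $\lambda_\star$ are nonnegative, so \eqref{eq:moment} gives
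\begin{equation}\label{eq:consequences}
\int_{\mathcal Z}(1+|\nabla\log\rho|)\rho_\star\,dx\leq\Lambda,\qquad \mathbb E[\overline B_T]\leq\Lambda.
\end{equation}
By Markov's inequality, for every $L>0$,
\begin{equation}\label{eq:good}
\mathbb P[G_{T,L}^c]\leq\frac{2\Lambda}{L},\qquad G_{T,L}:=\{S_T\leq L,\ \overline B_T\leq L\}.
\end{equation}

\subsection{The empirical generalized gradient}

Fix $\kappa_W\geq0$ and $\kappa_{FR}>0$. For $\rho\in\mathcal K$, let
\[
\Delta_\rho\phi:=\frac{\nabla\cdot(\rho\nabla\phi)}{\rho}=\Delta\phi+\nabla\log\rho\cdot\nabla\phi,\qquad
P_\rho\phi:=\kappa_{FR}\phi-\kappa_W\Delta_\rho\phi,
\]
and introduce the predictable weight
\[
w_\rho(t,x):=\frac{\rho(x)}{\rho(x)+B_t(x)}\in[0,1].
\]
In this notation, the generalized WFR gradient of \cite{BJ} is
\begin{equation}\label{eq:gradient}
\langle\mathcal A_T(\rho),\phi\rangle=\frac1T\int_{Q_T}w_\rho\,P_\rho\phi\,d\eta-\kappa_{FR}\int_{\mathcal Z}\rho\phi\,dx,\qquad\phi\in H^\beta.
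\end{equation}
With $C_0=C_\beta(\kappa_W+\kappa_{FR})$ we have $|P_\rho\phi|\leq C_0(1+|\nabla\log\rho|)\|\phi\|_{H^\beta}$. Therefore, simultaneously for all $\rho\in\mathcal K$ and $\phi\in H^\beta$,
\begin{equation}\label{eq:upper}
|\langle\mathcal A_T(\rho),\phi\rangle|\leq C_0(S_T+M)\|\phi\|_{H^\beta}.
\end{equation}

\section{Conditional consistency}\label{sec:consistency}

\noindent We show that near each incorrect density the gradient stays positive on one fixed test function, with high probability. An equilibrium makes the gradient small on every fixed test function, so it must avoid these neighborhoods.

\subsection{Drift and identification}

Fix $\rho\in\mathcal K$ and $\phi\in C_c^\infty(\mathcal Z)$, and write $h=\rho_\star-\rho$. Since $\nabla\cdot(\rho\nabla\phi)$ has integral zero, $\kappa_{FR}\int\rho\phi\,dx=\int\rho\,P_\rho\phi\,dx$. Since also $w_\rho\lambda_\star=\rho+w_\rho h$, formula \eqref{eq:gradient} becomes
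\begin{equation}\label{eq:split}
\langle\mathcal A_T(\rho),\phi\rangle=\frac1T\int_{Q_T}w_\rho\,h\,P_\rho\phi\,dt\,dx+Y_T(\rho,\phi),
\end{equation}
where
\[
Y_T(\rho,\phi):=\frac1T\int_{Q_T}w_\rho\,P_\rho\phi\,(d\eta-\lambda_\star\,dt\,dx).
\]
The function $P_\rho\phi$ is continuous with compact support, and $\mathbb E[\eta(Q_T)]\leq\Lambda T$. Thus \eqref{eq:mean} and \eqref{eq:isometry} yield
\begin{equation}\label{eq:variance}
\mathbb E\big[Y_T(\rho,\phi)^2\big]\leq\frac{\Lambda\|P_\rho\phi\|_\infty^2}{T}.
\end{equation}
To make the drift in \eqref{eq:split} positive whatever the weight, we want $P_\rho\phi$ to have the sign of $h$. The next proposition achieves this up to an arbitrarily small error. We write $s_+=\max\{s,0\}$.

\begin{proposition}\label{prop:test}
Let $\rho\in\mathcal K$, $h=\rho_\star-\rho$ and $c>0$. There is $\phi\in C_c^\infty(\mathcal Z)$ such that
\begin{equation}\label{eq:test}
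\int_{\mathcal Z}\big(\kappa_{FR}|h|-h\,P_\rho\phi\big)_+\,dx<c.
\end{equation}
\end{proposition}

\noindent The proof, in Appendix~\ref{app:test}, applies the chain rule to a cutoff of $\tanh(h/\tau)$ with $\tau$ small.

\subsection{A local lower bound}

On $G_{T,L}$ the average excitation is bounded, so the weight cannot be too small on average. Proposition~\ref{prop:test} then gives a positive drift, and the resulting bound survives small changes of the density.

\begin{proposition}\label{prop:lower}
Let $\rho\in\mathcal K\setminus\{\rho_\star\}$ and $L>0$. There are a constant $c>0$, a function $\phi\in C_c^\infty(\mathcal Z)$ and an open neighborhood $V$ of $\rho$ in $\mathcal K$, all deterministic and independent of $T$, such that on $G_{T,L}$,
\[
\langle\mathcal A_T(\gamma),\phi\rangle\geq c+Y_T(\rho,\phi)\qquad\text{for every }\gamma\in V.
\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:lower}. The martingale term is evaluated only at the fixed density $\rho$, which is why \eqref{eq:variance} suffices in place of a uniform law of large numbers.

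\subsection{Tangent approximation and consistency}

Let $(\mathcal M_m)_{m\geq1}$ be statistical manifolds of densities, with tangent spaces $T_\rho\mathcal M_m\subset H^\beta$. Let $\mathcal X^{s}$ be the space of functions for which $\|\phi\|_{\mathcal X^s}:=\|\phi\|_{H^s}+\||x|\phi\|_{L^2}$ is finite; it contains $C_c^\infty(\mathcal Z)$. The tangent-approximation condition of \cite{BJ} asks for $r>0$ and nonnegative numbers $\varepsilon_m\to0$ with the following property. Whenever $\rho\in\mathcal M_m\cap\mathcal K$ and $\phi\in\mathcal X^{\beta+r}$, some $v\in T_\rho\mathcal M_m$ satisfies
\begin{equation}\label{eq:tangent}
\|\phi-v\|_{H^\beta}\leq\varepsilon_m\|\phi\|_{\mathcal X^{\beta+r}}.
\end{equation}

\begin{theorem}[{\cite[Theorem~5.3]{BJ}}]\label{thm:main}
In the setting of Section~\ref{sec:model}, suppose that \eqref{eq:tangent} holds, that $T_n\to\infty$ and that $\varepsilon_{m_n}\to0$. Consider measurable $\mathcal K$-valued estimators $\rho_n^\circ$ and events $E_n$, based on the observations up to time $T_n$, with $\mathbb P[E_n]\to1$. Suppose that on $E_n$ the density $\rho_n^\circ$ lies in $\mathcal M_{m_n}$ and
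\begin{equation}\label{eq:equilibrium}
\langle\mathcal A_{T_n}(\rho_n^\circ),v\rangle=0\qquad\text{for all }v\in T_{\rho_n^\circ}\mathcal M_{m_n}.
\end{equation}
Then $d_{\mathcal K}(\rho_n^\circ,\rho_\star)\to0$ in probability. Consequently $\rho_n^\circ\to\rho_\star$ in $H^\beta$ and in $L^1$, and $\int\rho_n^\circ\,dx\to\int\rho_\star\,dx$, all in probability.
\end{theorem}

\begin{proof}
Fix $\delta,L>0$. The set $\mathcal K_\delta=\{\rho\in\mathcal K:d_{\mathcal K}(\rho,\rho_\star)\geq\delta\}$ is compact, so finitely many of the neighborhoods from Proposition~\ref{prop:lower} cover it. Call them $V_1,\ldots,V_J$, and let $\rho_j$, $c_j$ and $\phi_j$ be the corresponding densities, constants and test functions.

Work on $E_n\cap G_{T_n,L}$, and let $v_j$ be a tangent vector at $\rho_n^\circ$ approximating $\phi_j$ as in \eqref{eq:tangent}. By \eqref{eq:equilibrium} and \eqref{eq:upper},
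\[
\langle\mathcal A_{T_n}(\rho_n^\circ),\phi_j\rangle
=\langle\mathcal A_{T_n}(\rho_n^\circ),\phi_j-v_j\rangle
\leq C_0(L+M)\,\varepsilon_{m_n}\|\phi_j\|_{\mathcal X^{\beta+r}}.
\]
The right-hand side is deterministic, and for large $n$ it is at most $c_j/2$ for every $j$. If in addition $\rho_n^\circ\in V_j$, Proposition~\ref{prop:lower} forces $Y_{T_n}(\rho_j,\phi_j)\leq-c_j/2$. Using \eqref{eq:good}, \eqref{eq:variance} and Chebyshev's inequality, we conclude that for large $n$,
\[
\mathbb P[\rho_n^\circ\in\mathcal K_\delta]\leq\mathbb P[E_n^c]+\frac{2\Lambda}{L}+\frac{4\Lambda}{T_n}\sum_{j=1}^J\frac{\|P_{\rho_j}\phi_j\|_\infty^2}{c_j^2}.
\]
Let $n\to\infty$ and then $L\to\infty$. This proves convergence for $d_{\mathcal K}$, which dominates both norms and the difference of the total masses.
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent The Hawkes structure served only to establish \eqref{eq:moment}. Theorem~\ref{thm:main} therefore holds, with the same proof, for any point process with distinct event times and intensity $\rho_\star+B_t$, provided that $B$ is nonnegative and predictable and that \eqref{eq:moment} holds. The excitation may be nonlinear in the past or change with time, and no stationary version has to exist.

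\medskip
\noindent The convergence of $\mathcal A_T$ to a deterministic operator, which is a separate result of \cite{BJ}, is neither used nor reproved here. As in that paper, tangent approximation and the existence of equilibria are hypotheses of the theorem and must be checked for each particular scheme.

\appendix

\section{Construction of the test function}\label{app:test}

\noindent We prove Proposition~\ref{prop:test}. Choose a nonnegative $\chi\in C_c^\infty(\mathcal Z)$ with $\chi(0)=1$. For $R\geq1$ and $\tau>0$, set
\[
\chi_R(x)=\chi(x/R),\qquad F_\tau(s)=\tanh(s/\tau),\qquad \phi=\chi_R\,F_\tau(h)\in C_c^2(\mathcal Z).
\]
The product and chain rules give
\[
P_\rho\phi=F_\tau(h)P_\rho\chi_R-\kappa_WF_\tau'(h)\big(\chi_R\Delta_\rho h+2\nabla\chi_R\cdot\nabla h\big)-\kappa_W\chi_RF_\tau''(h)|\nabla h|^2.
\]
Multiply by $h$. Since $sF_\tau''(s)\leq0$ for all $s$, the last term contributes a nonnegative amount, and so
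\begin{equation}\label{eq:kato}
h\,P_\rho\phi\geq I_{R,\tau}:=hF_\tau(h)P_\rho\chi_R-\kappa_W\,hF_\tau'(h)\big(\chi_R\Delta_\rho h+2\nabla\chi_R\cdot\nabla h\big).
\end{equation}

\noindent First let $\tau\to0$ with $R$ fixed. For every real $s$ we have $sF_\tau(s)\to|s|$ and $sF_\tau'(s)=(s/\tau)/\cosh^2(s/\tau)\to0$, with $|sF_\tau(s)|\leq|s|$ and $|sF_\tau'(s)|\leq1$. The other factors in $I_{R,\tau}$ are continuous, compactly supported and independent of $\tau$. By dominated convergence, $I_{R,\tau}\to|h|P_\rho\chi_R$ in $L^1$.

\medskip
\noindent Next let $R\to\infty$. The functions
\[
P_\rho\chi_R(x)=\kappa_{FR}\,\chi(x/R)-\frac{\kappa_W}{R^2}(\Delta\chi)(x/R)-\frac{\kappa_W}{R}\nabla\log\rho(x)\cdot(\nabla\chi)(x/R)
\]
converge pointwise to $\kappa_{FR}$ and are bounded in absolute value by a fixed multiple of $1+|\nabla\log\rho|$. Since $|h|\leq\rho_\star+\rho$, \eqref{eq:consequences} gives
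\[
\int_{\mathcal Z}|h|(1+|\nabla\log\rho|)\,dx\leq\Lambda+\|\rho\|_{W^{1,1}}<\infty.
\]
By dominated convergence again, $|h|P_\rho\chi_R\to\kappa_{FR}|h|$ in $L^1$.

\medskip
\noindent We may therefore choose $R$, and then $\tau$, so that $\|I_{R,\tau}-\kappa_{FR}|h|\|_{L^1}<c$. By \eqref{eq:kato}, $\phi$ satisfies \eqref{eq:test}. Finally, the mollifications $\phi_k\in C_c^\infty(\mathcal Z)$ of $\phi$ converge to it in $C^2$, with supports in a fixed ball. Hence $hP_\rho\phi_k\to hP_\rho\phi$ in $L^1$, and $\phi_k$ satisfies the strict inequality \eqref{eq:test} for large $k$.\qed

\section{Lower bound for the empirical generalized gradient}\label{app:lower}

\noindent We prove Proposition~\ref{prop:lower}, first at $\rho$ and then nearby. Since $\rho>0$ and $h=\rho_\star-\rho$ is continuous, integrable and not identically zero, the constant
\[
c:=\frac{\kappa_{FR}}{3(M+L)}\bigg(\int_{\mathcal Z}\sqrt{\rho|h|}\,dx\bigg)^2
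\]
is positive and finite. Let $\phi$ be given by Proposition~\ref{prop:test} for this $c$, and work on $G_{T,L}$. Because $\rho|h|=w_\rho|h|\,(\rho+B_t)$, the Cauchy--Schwarz inequality for the measure $T^{-1}dt\,dx$ on $Q_T$ gives
\[
\bigg(\int_{\mathcal Z}\sqrt{\rho|h|}\,dx\bigg)^2\leq\bigg(\frac1T\int_{Q_T}w_\rho|h|\,dt\,dx\bigg)\big(\|\rho\|_{L^1}+\overline B_T\big).
\]
The last factor is at most $M+L$. Together with \eqref{eq:test} and $0\leq w_\rho\leq1$, this shows that
\[
\frac1T\int_{Q_T}w_\rho\,h\,P_\rho\phi\,dt\,dx\geq\frac{\kappa_{FR}}T\int_{Q_T}w_\rho|h|\,dt\,dx-c\geq2c.
\]
Thus, by \eqref{eq:split},
\begin{equation}\label{eq:center}
\langle\mathcal A_T(\rho),\phi\rangle\geq2c+Y_T(\rho,\phi).
\end{equation}

\noindent Now let $\gamma\in\mathcal K$. Whatever the value of the excitation,
\[
|w_\gamma-w_\rho|=\frac{B_t\,|\gamma-\rho|}{(\gamma+B_t)(\rho+B_t)}\leq\frac{|\gamma-\rho|}{\rho}.
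\]
Write $w_\gamma P_\gamma\phi-w_\rho P_\rho\phi=w_\gamma(P_\gamma\phi-P_\rho\phi)+(w_\gamma-w_\rho)P_\rho\phi$. Since $\eta(Q_T)/T\leq S_T\leq L$, formula \eqref{eq:gradient} gives
\begin{align*}
|\langle\mathcal A_T(\gamma)-\mathcal A_T(\rho),\phi\rangle|
\leq{}&L\kappa_W\big\|(\nabla\log\gamma-\nabla\log\rho)\cdot\nabla\phi\big\|_\infty\\
&+L\Big\|\frac{\gamma-\rho}{\rho}\,P_\rho\phi\Big\|_\infty+\kappa_{FR}\|\phi\|_\infty\|\gamma-\rho\|_{L^1}.
\end{align*}
The right-hand side is deterministic and independent of $T$. It tends to zero as $d_{\mathcal K}(\gamma,\rho)\to0$, because then $\gamma\to\rho$ and $\nabla\gamma\to\nabla\rho$ uniformly, and $\rho$ has a positive minimum on the support of $\phi$. It is therefore at most $c$ on some open neighborhood $V$ of $\rho$. Combining this with \eqref{eq:center} proves the proposition.\qed

\end{document}
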